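# When Greedy Is Sample Efficient: Random Initialization Suffices for Neural Fitted Q-Iteration to Be PAC

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) algorithms with polynomial sample complexity usually explore by design, while many successful deep RL agents do little more than act greedily. Existing explanations of this gap restrict the environment so that random actions reach the states that matter. We show that no such restriction is needed. We study fitted Q-iteration with a two-layer ReLU network that is periodically retrained by gradient descent from a fresh Gaussian initialization. The agent acts greedily and uses no bonus, visit count, ensemble or reward noise. With a suitable reward scale and training time, it is PAC in every finite episodic MDP. When the network represents Bellman backups with small norm, the number of states enters only logarithmically, and the bound depends on an effective dimension of the network. We prove that no algorithm can avoid this dependence in general. We also relate the results to benchmark domains.

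## 1 Introduction

A basic question in reinforcement learning is whether an agent must explore deliberately. Liu and Brunskill (2018) raised it in light of the success of deep RL with $\epsilon$-greedy action selection. They asked when a simple strategy is Probably Approximately Correct (PAC), meaning that it acts near-optimally after polynomially many samples. They proved that random exploration is PAC if the random walk on the Markov decision process (MDP) has no very rare states and no narrow bottleneck. Their condition fails on a combination lock, where random actions need exponential time. It also concerns lookup tables, whereas the motivating agents use neural networks.

A neural agent has a second source of randomness, namely its initial weights. Gradient descent erases them where there is data and leaves them in place elsewhere. We prove that this is enough for efficient exploration.

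The algorithm we analyze is neural fitted Q-iteration on a growing replay buffer (Ernst et al., 2005; Riedmiller, 2005). Three choices matter. The networks are re-initialized before each round of training. Rewards are small relative to the initial network output. Training stops after a fixed number of steps.

Our main result is that, with these choices, the greedy agent is PAC. The network has polynomial width and both of its layers are trained. For any injective binary encoding of the state-action pairs, the guarantee covers every finite episodic MDP, including combination locks. For MDPs that the network represents compactly, it covers exponentially many states. The same theorem applies to linear models and hence to linear MDPs. A lower bound then shows that if any algorithm efficiently solves the one-step problems that the model represents, greedy fitted Q-iteration efficiently solves the multi-step ones.

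The proof rests on a sufficient condition on the learner that we call *symmetric errors*. If the errors of a fitted value function are about as likely to occur with either sign, then only their size along the agent's own trajectories matters. We show that training from a large random initialization produces errors of this kind.

## 2 Related Works

Most guarantees for simple exploration restrict the environment. Besides the conditions of Liu and Brunskill (2018), these restrictions include diverse contexts (Bastani et al., 2021), a large myopic exploration gap (Dann et al., 2022), a short effective horizon (Laidlaw et al., 2023) and exogenous randomness (Liang et al., 2026). For neural networks, Fan et al. (2020) assume that the sampling distribution has good coverage. The $\epsilon$-greedy bounds of Liu et al. (2022) are exponential in the horizon in the worst case. We make no assumption about which states random actions reach.

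Initialization is a classical way to explore with a lookup table (Even-Dar and Mansour, 2002). It does not carry over directly to networks, because generalization removes optimistic initial values at unvisited states (Rashid et al., 2020). Our initialization has mean zero.

The closest work is on randomized value functions. The idea that random initial weights can drive exploration is due to Osband et al. (2016, 2018), who use ensembles and random prior networks. Worst-case analyses inject noise calibrated to the agent's uncertainty, in tabular MDPs (Russo, 2019; Agrawal et al., 2021) and in linear MDPs (Zanette et al., 2020; Ishfaq et al., 2021, 2024). Zanette et al. explain that clipping the values obstructs the usual optimism argument, and they replace it by optimistic default values. Ishfaq et al. maximize over several samples, or accept a constant failure probability with a single sample. These methods attain square-root regret in linear MDPs, which is better than our rate. Our agent trains one network per step on unperturbed labels and computes no uncertainty estimate. We handle clipping by pairing each run with a mirror-image run.

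Optimistic algorithms are known for linear MDPs (Jin et al., 2020) and for kernels and wide networks (Yang et al., 2020). Our representation assumption and complexity measure are of the kind used there, but we need no bonus. To our knowledge, no earlier polynomial guarantee covers a greedy neural agent in all MDPs.

We use several standard tools. The analysis of wide networks follows Jacot et al. (2018), Du et al. (2019) and Chizat et al. (2019), and the approximation by random features follows Rahimi and Recht (2008). Our change of measure is the calculation used to compose Gaussian mechanisms in differential privacy (Bun and Steinke, 2016).

## 3 Preliminaries

An episodic MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial distribution. Let $\mathcal Z$ be the set of state-action pairs. At step $h$, the pair $z$ yields a random reward $r\in[0,1]$ and a next state $s'$. The Bellman backup of a function $V$ on states is
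$$T_hV(z)=\mathbb E[r+V(s')\mid z,h].$$
The suboptimality of a policy is $\mathrm{sub}(\pi)=\mathbb E[V_1^*(s_1)-V_1^\pi(s_1)]\in[0,H]$. We write $\mathbb E^\pi$ for the expectation over a trajectory $z_1,\dots,z_H$ of $\pi$. An algorithm is PAC if, after polynomially many episodes, it commits to a policy with $\mathrm{sub}(\pi)\le\epsilon$ with probability at least $1-\delta_0$. The polynomial may depend on $1/\epsilon$ and $1/\delta_0$. The letters $c$ and $C$ denote positive universal constants.

We consider models $f_\theta(z)=\sigma\langle\psi_u(z),b\rangle$ with weights $\theta=(u,b)$ and a fixed scale $\sigma>0$. The output weights are initialized as $b\sim N(0,I)$. Each model has an *initialization kernel* $k_0$ and a *tangent kernel* $k$.

- **ReLU network.** Each pair is encoded by a unit vector $x_z\in\mathbb R^p$. The hidden weights $u_1,\dots,u_m$ are initialized independently from $N(0,I_p)$, and $\psi_u(z)_j=\langle u_j,x_z\rangle_+/\sqrt m$. The kernels are
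$$k_0(z,z')=\mathbb E\,\langle u_1,x_z\rangle_+\langle u_1,x_{z'}\rangle_+,$$
$$k(z,z')=k_0(z,z')+\langle x_z,x_{z'}\rangle\Pr\big(\langle u_1,x_z\rangle>0,\ \langle u_1,x_{z'}\rangle>0\big).$$
- **Linear model.** There are no hidden weights, and $\psi_u=\phi$ is a fixed map into the unit ball of $\mathbb R^d$. Here $k_0(z,z')=k(z,z')=\langle\phi(z),\phi(z')\rangle$.

In both cases $k_0\preceq k$ as matrices and $k(z,z)\le1$. We write $\|g\|_k$ for the reproducing kernel norm. If $\phi$ is any feature map of $k$, this is the least $\|w\|$ such that $g=\langle\phi,w\rangle$.

**Greedy fitted Q-iteration.** The agent plays $K$ episodes in $J$ rounds of equal length. At the start of round $j$ it sets $V_{H+1}=0$ and does the following for $h=H,\dots,1$.

1. Take the $n$ transitions $(z_i,r_i,s_i')$ observed at step $h$ in earlier rounds, and set $y_i=r_i+V_{h+1}(s'_i)$.
2. Draw fresh initial weights. Run $t$ steps of gradient descent on all weights, with step size $\sigma^{-2}$ and loss $\frac1{2n}\sum_i(f_\theta(z_i)-y_i)^2$. Call the result $Q_h$. There is no training in the first round.
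3. Set $V_h(s)=\mathrm{clip}(\max_aQ_h(s,a))$, where $\mathrm{clip}$ is projection onto $[0,2H]$.

During the round, the agent follows the policy $\pi_j$ that is greedy for $Q_1,\dots,Q_H$, with a fixed rule for ties. We allow it to take a random action at each step with a fixed probability $\xi\le1/(2H)$, and $\xi=0$ is permitted. Using scale $\sigma$ is the same as using scale $1$ and step size $1$ after dividing the rewards and the clipping level by $\sigma$.

The bound depends on two quantities.

**Assumption 1.** $\|T_hV\|_{k_0}\le W$ for every $h$ and every $V$ with values in $[0,2H]$.

Taking $V\equiv2H$ shows that $W\ge2H$.

**Definition 2.** The information gain of $k$ is
$$\Gamma(t)=\max_\mu\ \ln\det\big(I+t\,\mathbb E_{z\sim\mu}\,\phi(z)\phi(z)^\top\big),$$
where $\phi$ is a feature map of $k$ and $\mu$ ranges over distributions on $\mathcal Z$. We write $\Gamma_0$ for the information gain of $k_0$.

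This is a standard measure of effective dimension (Srinivas et al., 2010). It satisfies $\Gamma(t)\le t$ and $\Gamma(t)\le\mathrm{rank}(k)\ln(1+t)$.

## 4 Sample Complexity Bound

We first state the bound, then discuss its two parameters, and then explain why a greedy agent explores. The proofs are in Appendix B.

**Theorem 3.** *Suppose Assumption 1 holds. Let $\epsilon\in(0,1]$, $\delta=\epsilon/(1000H)$ and $\ell=\ln(2SAH/\delta)$. Choose the parameters so that*
$$\sigma\ge6W\sqrt{H\ell},\qquad \frac{1+\Gamma(t)}{t}\le\frac{\epsilon^2}{CH^2\sigma^2\ell},\qquad J\ge t,\qquad K\ge\frac{CH^6\sigma^2\ell^2t^3}{\epsilon^4}.$$
*For the ReLU network, let the width be $m\ge(t\sigma\ell/\delta)^C$. Then greedy fitted Q-iteration satisfies*
$$\frac1J\sum_{j=1}^J\mathbb E\,\mathrm{sub}(\pi_j)\le\epsilon .$$
*For the linear model, the condition on $K$ can be replaced by $K\ge CH^4td\,(\ell+\ln(\sigma t))/\epsilon^2$.*

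When $\xi=0$, the left side is the expected regret per episode. To get a PAC guarantee, run the algorithm with accuracy $\epsilon\delta_0$ and commit to the policy of a uniformly random round. By Markov's inequality, this policy is $\epsilon$-optimal with probability at least $1-\delta_0$.

**Norm $W$.** For the ReLU network, Assumption 1 holds in every MDP as soon as different pairs have separated encodings.

**Corollary 4.** *Suppose $|\langle x_z,x_{z'}\rangle|\le1-\kappa$ for all $z\ne z'$, where $\kappa\in(0,1]$. Then greedy fitted Q-iteration with a ReLU network is PAC in every MDP on $\mathcal Z$. Its parameters do not depend on the MDP. Its width, running time and number of episodes are polynomial in $S,A,H,p,1/\kappa,1/\epsilon$ and $1/\delta_0$.*

Any injective encoding by $p-1$ bits qualifies. Write the bits as $\pm1$, append a constant coordinate and normalize, which gives $\kappa=2/p$.

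In structured problems $W$ need not grow with $S$. A linear MDP in the sense of Jin et al. (2020) has $W=O(H\sqrt d)$ for the linear model. In general, the linear model needs $\widetilde O(d^2H^7W^2/\epsilon^4)$ episodes, where $\widetilde O$ hides logarithmic factors, including $\ln(SA)$.

**Information gain $\Gamma$.** Theorem 3 needs a training time $t$ at which $\Gamma(t)/t$ is small. Strategic exploration cannot remove this requirement in general.

Let $\mathcal B$ be the class of one-state, one-step problems whose action set is $\mathcal Z$ and which satisfy Assumption 1 with $W=8$. In the next two statements we assume that the constant function $\mathbf 1$ has $\|\mathbf 1\|_{k_0}\le3$. This always holds for the ReLU network.

**Theorem 5.** *Suppose $\Gamma_0(t)\ge\eta t$ and $1\le K\le\eta^3t/32$. For every algorithm there is a problem in $\mathcal B$ on which its output after $K$ episodes has expected suboptimality at least $\eta/16$.*

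**Corollary 6.** *Let $N^*(\epsilon)\ge1$ be the least number of episodes with which some algorithm achieves expected suboptimality below $\epsilon$ on all of $\mathcal B$. The conditions of Theorem 3 can be met with $K$, $t$ and $m$ polynomial in*
$$H,\quad W,\quad \ell,\quad 1/\epsilon\quad\text{and}\quad N^*\big((\epsilon/HW\ell)^C\big).$$

So if any algorithm has polynomial sample complexity on $\mathcal B$, the greedy agent has polynomial sample complexity on all MDPs that satisfy Assumption 1. The problems in $\mathcal B$ have many actions, and we claim no lower bound for a fixed small $A$.

**Symmetric errors.** The mechanism behind Theorem 3 does not depend on the form of the model.

**Definition 7.** Let $\omega$ be a random seed with law $P$. Functions $N_1^\omega,\dots,N_H^\omega$ on $\mathcal Z$ are *$\delta$-symmetric* if there are a law $\widetilde P$ and a map $\omega\mapsto\bar\omega$ preserving $\widetilde P$ such that:

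1. $N_h^{\bar\omega}=-N_h^\omega$ for every $h$ and $\omega$;
2. $P(E)\le3\widetilde P(E)+\delta$ and $\widetilde P(E)\le3P(E)+\delta$ for every event $E$.

**Theorem 8.** *In any MDP, let $Q_1,\dots,Q_H$ be arbitrary functions on $\mathcal Z$ that depend on a random seed. Let $\pi$ be their greedy policy, $V_h=\mathrm{clip}(\max_aQ_h)$ and $V_{H+1}=0$. Suppose that*
$$Q_h=T_hV_{h+1}+N_h+\Delta_h,$$
*where $N_1,\dots,N_H$ are $\delta$-symmetric. Then*
$$\mathbb E\,\mathrm{sub}(\pi)\le9\,\mathbb E\min\Big\{2H,\ \sum_{h=1}^H\big(\mathbb E^\pi|N_h(z_h)|+2\|\Delta_h\|_\infty\big)\Big\}+7H\delta .$$

Standard bounds for fitted Q-iteration also need small errors along the trajectories of an optimal policy, which is why they assume coverage. Here $N_h$ may be arbitrarily large on those trajectories. It counts only where the agent goes, and there the agent collects the data that reduces it.

Gradient descent fits this theorem for the following reason. Suppose a model starts at a function $f_0$ and is trained toward a target $g$. Up to a uniformly small term, its final error is a linear function of $f_0-g$. If $f_0$ is Gaussian and large, then $f_0-g$ has nearly the same law as $f_0$, and that law is symmetric.

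Appendix C shows that the conclusion of Theorem 3 can fail without the large scale, the re-initialization or the early stopping.

## 5 Theoretical Bounds and Links to Empirical Results

We now compare the bound with some familiar domains. The first two items follow from Corollary 4. The last two are interpretations, since the agents involved differ from the one we analyze.

**Chain MDP.** In this combination lock, one action advances and the other returns the agent to the start. Random actions need exponentially many episodes to reach the end, and Liu and Brunskill (2018) use it as their main hard case. Greedy neural fitted Q-iteration needs only polynomially many. Informally, a rarely tried pair often keeps a large value from its initialization. The backups carry this value to the start, and the greedy policy walks to that pair.

**Grid World and Taxi.** Liu and Brunskill explain the ease of these domains by the fact that actions can be undone. Our guarantee still holds after one-way doors or traps are added.

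**Atari.** Schaul et al. (2022) found that removing $\epsilon$-greedy noise costs little on Atari, and they attribute this to frequent changes of the greedy policy during training. Nikishin et al. (2022) found that periodically resetting part of the network, while keeping the replay buffer, improves performance. Theorem 3 gives a setting where variability from training provably suffices for exploration. It suggests that better exploration may be one benefit of resets.

**Montezuma's Revenge.** Our result does not predict that a standard deep Q-network solves this game. That agent is initialized only once, and its rewards are not scaled down relative to its initial outputs. Moreover, $W$ and $\Gamma$ may be very large for raw images.

## 6 Conclusion

We proved that a greedy agent that retrains a ReLU network from random initial weights is PAC in every finite episodic MDP. In large MDPs its cost is governed by a representation norm and an effective dimension, as for optimistic algorithms.

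The result has clear limits. Its polynomials have high degree, it uses a separate network for each step, and the networks stay close to their linearization. Theorem 8 holds for any model, so a natural next question is whether networks that learn features also have symmetric errors.

## Appendix A. Preliminaries

We collect three known facts. We write $\|x\|_\Omega^2=x^\top\Omega x$ for a positive definite matrix $\Omega$ on feature space.

**Lemma 9** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\phi_i$ be predictable vectors, and let $\nu_i$ be conditionally $R$-sub-Gaussian martingale differences. Fix $\lambda>0$ and put $\Omega=\lambda I+\sum_{i\le n}\phi_i\phi_i^\top$. With probability at least $1-\delta'$,*
$$\Big\|\sum_{i\le n}\phi_i\nu_i\Big\|^2_{\Omega^{-1}}\le R^2\big(\ln\det(\Omega/\lambda)+2\ln(1/\delta')\big).$$

**Lemma 10** (Hermite expansion of the ReLU; see Daniely et al., 2016). *For the ReLU network,*
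$$k_0(z,z')=\sum_{i\ge0}\alpha_i\langle x_z,x_{z'}\rangle^i,\qquad k(z,z')=\sum_{i\ge0}(1+i)\alpha_i\langle x_z,x_{z'}\rangle^i,$$
*where all $\alpha_i\ge0$, $\alpha_i\le Ci^{-5/2}$ for $i\ge1$, and $\alpha_i\ge ci^{-5/2}$ for even $i\ge2$. Every term is a positive semidefinite kernel.*

**Lemma 11.** *The ball $\{g:\|g\|_k\le R\}$ has an $\eta$-cover $\mathcal C$ in the supremum norm with $\ln|\mathcal C|\le(R/\eta)^2\ln(2SA+1)$. If $k$ has rank at most $d$, it has one with $\ln|\mathcal C|\le d\ln(1+2R/\eta)$.*

**Proof.** The second bound is the usual volume bound. The first is the perceptron argument. Start from $\hat g=0$. While some $z$ has $|g(z)-\hat g(z)|>\eta$, add $\pm\eta k(\cdot,z)$ to $\hat g$, with the sign of $g(z)-\hat g(z)$. Each step lowers $\|g-\hat g\|_k^2$ by at least $2\eta^2-\eta^2$. So there are at most $(R/\eta)^2$ steps, each with $2SA$ choices. ∎

## Appendix B. Proofs in Section 4

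### B.1 Symmetric Errors

**Proof of Theorem 8.** Fix a seed $\omega$, and mark with a bar the objects built from $\bar\omega$. For all real $x$ and $y$,
$$\mathrm{clip}(x)+\mathrm{clip}(y)\ge\min\{x+y,\,2H\}.\tag{1}$$
Indeed, if either number exceeds $2H$, its clipped value is $2H$ and the other is nonnegative. Otherwise clipping decreases neither number.

Put $e_h=\sum_{i\ge h}(\|\Delta_i\|_\infty+\|\bar\Delta_i\|_\infty)$. We claim that
$$V_h+\bar V_h\ge2V_h^*-e_h.\tag{2}$$
This holds for $h=H+1$. Assume it for $h+1$, and let $z=(s,a^*)$ with $a^*$ optimal at $s$. Since $N_h+\bar N_h=0$,
$$Q_h(z)+\bar Q_h(z)\ge T_hV_{h+1}(z)+T_h\bar V_{h+1}(z)-\|\Delta_h\|_\infty-\|\bar\Delta_h\|_\infty\ge2V_h^*(s)-e_h .$$
Now (2) follows from (1), because clipping is monotone and $2V_h^*\le2H$.

Next let $z=(s,\pi_h(s))$. Since $T_hV_{h+1}\ge0$,
$$V_h(s)\le\max\{Q_h(z),0\}\le T_hV_{h+1}(z)+|N_h(z)|+\|\Delta_h\|_\infty .$$
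Unrolling this along $\pi$ gives
$$\mathbb E^\pi\big[V_1(s_1)-V_1^\pi(s_1)\big]\le\sum_h\big(\mathbb E^\pi|N_h(z_h)|+\|\Delta_h\|_\infty\big).\tag{3}$$

Let $Y$ be the minimum in the statement of the theorem. Combining (2) with (3) for both seeds gives
$$\mathrm{sub}(\pi)+\mathrm{sub}(\bar\pi)\le Y+\bar Y.$$
If either minimum equals $2H$, this holds because the left side is at most $2H$. The map $\omega\mapsto\bar\omega$ preserves $\widetilde P$, so $\widetilde{\mathbb E}\,\mathrm{sub}(\pi)\le\widetilde{\mathbb E}Y$. Integrating the second condition of Definition 7 over level sets yields
$$\mathbb E\,\mathrm{sub}(\pi)\le3\,\widetilde{\mathbb E}\,\mathrm{sub}(\pi)+H\delta\le3\,\widetilde{\mathbb E}Y+H\delta\le3(3\,\mathbb EY+2H\delta)+H\delta.\qquad∎$$

The next lemma will supply the second condition of Definition 7.

**Lemma 12.** *Let $b_1,\dots,b_H$ be independent standard Gaussian vectors. Let $\mu_h$ be a function of $b_{h+1},\dots,b_H$ with $\|\mu_h\|^2\le q/H$, where $q\le1$. Put $\zeta_h=b_h-\mu_h$. Then $b\mapsto\zeta$ is a bijection. The law $P$ of $\zeta$ and the standard Gaussian law $\widetilde P$ satisfy the second condition of Definition 7 with $\delta=e^{-1/(8q)}$.*

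**Proof.** We can recover $b_H,b_{H-1},\dots$ from $\zeta$ in turn. So the map is a bijection, and $\mu_h$ is a function of $\zeta_{h+1},\dots,\zeta_H$. Given these, $\zeta_h\sim N(-\mu_h,I)$ under $P$. Hence
$$\ln\frac{dP}{d\widetilde P}=-\sum_h\langle\mu_h,\zeta_h\rangle-\frac12\sum_h\|\mu_h\|^2=-\sum_h\langle\mu_h,b_h\rangle+\frac12\sum_h\|\mu_h\|^2 .$$
Under $P$, conditioning successively shows that $\sum_h\langle\mu_h,b_h\rangle$ has moment generating function at most $e^{\lambda^2q/2}$. So the log ratio exceeds $1$ with $P$-probability at most $e^{-(1/2)^2/(2q)}=\delta$. The same argument for $\sum_h\langle\mu_h,\zeta_h\rangle$ under $\widetilde P$ shows that the log ratio is below $-1$ with $\widetilde P$-probability at most $\delta$. Both inequalities follow, since $e<3$. ∎

### B.2 Gradient Descent with a Fixed Kernel

Let $\phi$ be a finite-dimensional feature map of $k$. Fix inputs $z_1,\dots,z_n$ and labels $y\in\mathbb R^n$. Kernel gradient descent from a function $F_0$ is the iteration
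$$F_{s+1}=F_s-\frac1n\sum_ik(\cdot,z_i)\big(F_s(z_i)-y_i\big).\tag{4}$$
Define
$$\Sigma=\frac1n\sum_i\phi(z_i)\phi(z_i)^\top,\qquad G=\sum_{s<t}(I-\Sigma)^s,\qquad v(z)=\phi(z)^\top(I+t\Sigma)^{-1}\phi(z).$$
For $\nu\in\mathbb R^n$ and a function $f$ on $\mathcal Z$, define
$$L\nu=\Big\langle\phi,\ G\,\frac1n\sum_i\phi(z_i)\nu_i\Big\rangle,\qquad Mf=f-Lf .$$
When $L$ is applied to a function, the function is first evaluated at $z_1,\dots,z_n$. The linear maps $L$ and $M$ do not depend on the labels.

**Lemma 13.** *We have $F_t=F_0+L(y-F_0)$. Equivalently, for every function $g$,*
$$F_t=g+M(F_0-g)+L(y-g).\tag{5}$$
*Moreover:*

*(a) $\|L\nu\|_\infty\le\|L\nu\|_k\le\sqrt t\,\|\nu\|_\infty$, and hence $\|Mf\|_\infty\le2\sqrt t\,\|f\|_\infty$.*

*(b) $\|L\nu\|_\infty\le\sqrt{2t/n}\ \big\|\sum_i\phi(z_i)\nu_i\big\|_{(n\Sigma+(n/t)I)^{-1}}$.*

*(c) Write $Mf(z)=\sum_{z'}c_z(z')f(z')$. Then $\|c_z\|_1\le2\sqrt t$ and $c_z^\top k\,c_z\le v(z)$.*

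**Proof.** By induction, $F_s-F_0=\langle\phi,w_s\rangle$, where $w_0=0$ and
$$w_{s+1}=(I-\Sigma)w_s+\frac1n\sum_i\phi(z_i)\big(y_i-F_0(z_i)\big).$$
This gives the formula for $F_t$.

Each eigenvalue $\lambda$ of $\Sigma$ lies in $[0,1]$. The corresponding eigenvalue $\gamma$ of $G$ satisfies $0\le\gamma\le t$ and $\lambda\gamma\le1$. Thus $G\Sigma G\preceq tI$, which gives (a). Also $G(\Sigma+I/t)G\preceq2tI$, which gives (b).

The first part of (c) follows from (a). For the second, $M\langle\phi,w\rangle=\langle\phi,(I-\Sigma)^tw\rangle$ for every $w$, so $\sum_{z'}c_z(z')\phi(z')=(I-\Sigma)^t\phi(z)$. The squared norm of this vector is $c_z^\top kc_z$. It is at most $v(z)$ because $(1-\lambda)^{2t}\le1/(1+t\lambda)$. ∎

### B.3 Networks of Finite Width

We now show that a finite network follows (4) closely. Let $\hat k_0(z,z')=\langle\psi_u(z),\psi_u(z')\rangle$, evaluated at the initial hidden weights $u$.

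**Lemma 14.** *Let $\beta\in(0,1)$, and let $\sigma$ and $\ell$ be as in Theorem 3. Fix inputs, labels in $[0,3H]$, and a function $g$ with $\|g\|_{k_0}\le W$. If $m\ge(t\sigma\ell/\beta)^C$, then with probability at least $1-\beta$ over the initial weights $\theta_0=(u,b)$:*

*(i) every entry of $\hat k_0-k_0$ is at most $\beta^2$ in absolute value;*

*(ii) some $w$ with $\|w\|\le2W$ satisfies $\|\langle\psi_u,w\rangle-g\|_\infty\le\beta$;*

*(iii) $\|f_{\theta_t}-F_t\|_\infty\le\beta$, where $F_t$ is given by (4) with $F_0=f_{\theta_0}$.*

*For the linear model, (i)–(iii) always hold.*

**Proof.** For the linear model, $\hat k_0=k_0$, the function $g$ is represented exactly, and gradient descent is exactly (4).

For the network, put $\Lambda^2=C\ln(mSA/\beta)$ and $r=6t\Lambda^2/\sqrt m$. Every requirement on $m$ below has the form $m\ge(t\sigma\Lambda/\beta)^{C'}$ for a universal $C'$. Since $\Lambda^2\le C(\ln m+\ell+\ln(1/\beta))$, all of them follow from the hypothesis when its exponent is large enough. In particular we may assume $\Lambda^2r\le1$.

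Let $D_\theta(z)=\sigma^{-1}\nabla_\theta f_\theta(z)$. Its components for $b_j$ and $u_j$ are
$$\langle u_j,x_z\rangle_+/\sqrt m\qquad\text{and}\qquad b_j\mathbf 1\{\langle u_j,x_z\rangle>0\}\,x_z/\sqrt m .$$
So $\mathbb E\langle D_{\theta_0}(z),D_{\theta_0}(z')\rangle=k(z,z')$. By a union bound, the following hold at initialization with probability at least $1-\beta/2$.

- All $|b_j|$ and all $|\langle u_j,x_z\rangle|$ are at most $\Lambda$. This is a Gaussian tail bound.
- All $\hat k_0(z,z')$ and $\langle D_{\theta_0}(z),D_{\theta_0}(z')\rangle$ are within $C\Lambda/\sqrt m$ of their means. This is Bernstein's inequality for sub-exponential variables, and it gives (i).
- For every $z$, the fraction of indices $j$ with $|\langle u_j,x_z\rangle|\le r$ is at most $r+\Lambda/\sqrt m\le2r$. This is Hoeffding's inequality.
- $\|f_{\theta_0}\|_\infty\le2\sigma\Lambda$. This is a Gaussian tail bound given $u$, using (i).

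*Proof of (ii).* By the definition of the norm, $g(z)=\mathbb E[a(u_1)\langle u_1,x_z\rangle_+]$ for a function $a$ with $\mathbb Ea(u_1)^2\le W^2$. Let $U=16W^3/\beta^2$ and $\hat a=a\mathbf 1\{|a|\le U\}$. By the Hölder and Markov inequalities, replacing $a$ by $\hat a$ changes $g(z)$ by at most
$$W\big(\mathbb E\langle u_1,x_z\rangle_+^4\big)^{1/4}\Pr(|a|>U)^{1/4}\le2W\sqrt{W/U}=\beta/2 .$$
Set $w_j=\hat a(u_j)/\sqrt m$. We apply Hoeffding's inequality, for bounded and for sub-Gaussian variables. With probability at least $1-\beta/2$, we have $\|w\|^2\le W^2+U^2\Lambda/\sqrt m\le4W^2$, and every $\langle\psi_u(z),w\rangle$ is within $CU\Lambda/\sqrt m\le\beta/2$ of its mean.

*Proof of (iii).* Let $\mathcal N$ be the convex set of weights in which every $b_j$ and every $u_j$ is within distance $r$ of its initial value. Within $\mathcal N$, the indicator of neuron $j$ at $z$ can change only if initially $|\langle u_j,x_z\rangle|\le r$. So for $\theta\in\mathcal N$,
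$$\|D_\theta(z)-D_{\theta_0}(z)\|^2\le r^2+2r^2+2\Lambda^2\cdot2r\le7\Lambda^2r .$$
Since $\|D_{\theta_0}(z)\|\le2$, it follows that
$$\big|\langle D_\theta(z),D_{\theta'}(z')\rangle-k(z,z')\big|\le\tau:=C\Lambda\sqrt r\qquad\text{for all }\theta,\theta'\in\mathcal N.\tag{6}$$

We show by induction on $s\le t$ that every $b_j$ and $u_j$ has moved by at most $sr/t$, and that $\|f_{\theta_s}-F_s\|_\infty\le\beta$. Suppose this holds up to some $s<t$.

The iteration (4) multiplies the residual vector by $I-\frac1n[k(z_i,z_{i'})]$, which has operator norm at most $1$. So the root mean square residual of $f_{\theta_s}$ is at most $2\sigma\Lambda+3H+\beta\le3\sigma\Lambda$. The next gradient step therefore moves each $b_j$ and $u_j$ by at most
$$\sigma^{-1}\cdot\frac{2\Lambda}{\sqrt m}\cdot3\sigma\Lambda=\frac rt .$$
In particular $\theta_{s+1}\in\mathcal N$.

Along the segment from $\theta_s$ to $\theta_{s+1}$, the value $f_\theta(z)$ is Lipschitz. Its derivative is $\sigma\langle D_\theta(z),\theta_{s+1}-\theta_s\rangle$ almost everywhere. Integrating and using (6) gives
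$$f_{\theta_{s+1}}=f_{\theta_s}-\frac1n\sum_ik(\cdot,z_i)\big(f_{\theta_s}(z_i)-y_i\big)+d_s,\qquad\|d_s\|_\infty\le3\sigma\Lambda\tau .$$
Subtracting (4), we get $f_{\theta_{s+1}}-F_{s+1}=\sum_{i\le s}M^{(s-i)}d_i$. Here $M^{(i)}$ is the map $M$ for $i$ training steps, and $M^{(0)}$ is the identity. By Lemma 13(a), the sum has supremum norm at most
$$6t^{3/2}\sigma\Lambda\tau\le Ct^2\sigma\Lambda^3m^{-1/4}\le\beta .$$
This completes the induction. ∎

### B.4 The Main Bound

**Theorem 3 (restated).** *Under Assumption 1 and the conditions on $\sigma,t,J,K,m$ in Section 4, $\frac1J\sum_j\mathbb E\,\mathrm{sub}(\pi_j)\le\epsilon$.*

**Proof.** Put
$$B=3\sigma\sqrt\ell,\qquad\beta=\frac{\delta}{B\sqrt t},\qquad\eta=\frac{\delta}{\sqrt t}.$$
Note that $\sigma\ge12H$, and that the condition on $m$ implies the hypothesis of Lemma 14. Let $\mathcal C$ be an $\eta$-cover of $\{g:\|g\|_k\le B\sqrt t\}$ from Lemma 11, and set
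$$\mathcal D=\Gamma(t)+2\ln|\mathcal C|+2\ell .$$

Fix a round $j\ge2$, so that $n=(j-1)K/J$. Let $(u_h,b_h)$ be the initial weights for step $h$, and let $f_h=\sigma\langle\psi_{u_h},b_h\rangle$ be the initial function. Let $L_h,M_h,v_h$ be the objects of Section B.2 for the data at step $h$. Let $F^h$ be the result of $t$ steps of (4) from $f_h$, with the labels $y$ that the algorithm uses at step $h$.

*Step 1: the symmetric part of the error.* Condition on the earlier rounds. Put $g_h=T_hV_{h+1}$, so that $\|g_h\|_{k_0}\le W$. Let $w_h$ be the vector of least norm with $\|\langle\psi_{u_h},w_h\rangle-g_h\|_\infty\le\beta$. If there is no such vector of norm at most $2W$, set $w_h=0$. Define
$$\zeta_h=b_h-w_h/\sigma,\qquad N_h=M_h\big(\sigma\langle\psi_{u_h},\zeta_h\rangle\big),\qquad\Delta_h=Q_h-g_h-N_h .$$

Given $u=(u_1,\dots,u_H)$, the vector $w_h$ depends only on $b_{h+1},\dots,b_H$. So Lemma 12 applies conditionally on $u$, with $q=4HW^2/\sigma^2\le1/(9\ell)$. This gives $e^{-1/(8q)}\le\delta$.

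We may therefore take $\omega=(u,\zeta)$ as the seed. Under $\widetilde P$, let $u$ keep its law and let $\zeta$ be an independent standard Gaussian. Let $\bar\omega=(u,-\zeta)$. Since $M_h$ is linear and does not depend on the labels, $N_h^{\bar\omega}=-N_h^\omega$. Hence $N_1,\dots,N_H$ are $\delta$-symmetric, and Theorem 8 applies.

By (5), the remainder is
$$\Delta_h=(Q_h-F^h)+M_h\big(\langle\psi_{u_h},w_h\rangle-g_h\big)+L_h(y-g_h).\tag{7}$$

*Step 2: three likely events.* From now on, probabilities are over both the data and the initial weights.

The first event is that the conclusions of Lemma 14 hold for every $h$, with $g=g_h$. The weights $(u_h,b_h)$ are independent of the data and of $V_{h+1}$. So this event fails with probability at most $H\beta\le\delta$.

Let $a_{h,z}=\sum_{z'}c_z(z')\psi_{u_h}(z')$, with $c_z$ as in Lemma 13(c) for step $h$. The second event is that, for all $h$ and $z$,
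$$|\langle a_{h,z},b_h\rangle|\le\sqrt{2\ell}\,\|a_{h,z}\|\qquad\text{and}\qquad|\langle\psi_{u_h}(z),b_h\rangle|\le\sqrt{2\ell}\,\|\psi_{u_h}(z)\| .$$
Both vectors are independent of $b_h$, so this event fails with probability at most $4SAHe^{-\ell}=2\delta$.

For $h<H$ let $\mathcal V_h=\{\mathrm{clip}(\max_a(f_{h+1}+g)):g\in\mathcal C\}$, and let $\mathcal V_H=\{0\}$. These sets depend only on the initial weights of round $j$, so they are independent of the data. For a fixed $V$ with values in $[0,2H]$, the numbers
$$\nu_i(V)=r_i+V(s_i')-T_hV(z_i)$$
are martingale differences with conditional range at most $3H$. They are therefore $(3H/2)$-sub-Gaussian. Apply Lemma 9 with $\lambda=n/t$ and $\delta'=\delta/(H|\mathcal C|)$, followed by Lemma 13(b). Except with probability $\delta$,
$$\|L_h\nu(V)\|_\infty\le3H\sqrt{t\mathcal D/n}\qquad\text{for all }h\text{ and all }V\in\mathcal V_h.\tag{8}$$
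This is the third event.

*Step 3: the size of the errors.* Suppose all three events hold. By Lemma 14(i), the relation $k_0\preceq k$ and Lemma 13(c),
$$\|a_{h,z}\|^2=c_z^\top\hat k_0c_z\le v_h(z)+4t\beta^2 .$$
Since $N_h(z)=\langle a_{h,z},\sigma b_h-w_h\rangle$ and $\sigma\sqrt{2\ell}+2W\le B$, we get
$$|N_h(z)|\le B\sqrt{v_h(z)}+2\delta.\tag{9}$$

Similarly $\|\psi_{u_h}(z)\|^2\le2$, so $\|f_h\|_\infty\le2\sigma\sqrt\ell$. Lemma 13(a) then gives
$$\|F^h-f_h\|_k\le\sqrt t\,(3H+2\sigma\sqrt\ell)\le B\sqrt t .$$
Apply this bound and Lemma 14(iii) at step $h+1$. They show that $V_{h+1}$ is within $\beta+\eta$ of some $V\in\mathcal V_h$, which is also trivially true for $h=H$. So the vector $y-g_h=\nu(V_{h+1})$ is within $2(\beta+\eta)$ of $\nu(V)$ in every coordinate. Now (7), (8), Lemma 13(a) and Lemma 14(ii)–(iii) give
$$\|\Delta_h\|_\infty\le\beta+2\sqrt t\beta+2\sqrt t(\beta+\eta)+3H\sqrt{t\mathcal D/n}\le3\delta+3H\sqrt{t\mathcal D/n}.\tag{10}$$

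We apply Theorem 8 and average over the earlier rounds. On the three events we use (9) and (10). Their complement has probability at most $4\delta$, and there we bound the minimum by $2H$. The result is
$$\mathbb E\,\mathrm{sub}(\pi_j)\le151H\delta+54H^2\sqrt{t\mathcal D/n}+9B\sum_h\mathbb E\,\mathbb E^{\pi_j}\sqrt{v_h(z_h)}.\tag{11}$$

*Step 4: summing over rounds.* An episode contains no random action with probability at least $1/2$. So the last expectation in (11) is at most twice its value under the policy that is actually played.

Fix $h$. Let $\Sigma_j$ be the average of $\phi\phi^\top$ over the pairs visited at step $h$ in round $j$, and put
$$\Omega_j=I+\frac tJ\sum_{i<j}\Sigma_i,\qquad\chi_j=\frac tJ\,\mathrm{tr}(\Omega_j^{-1}\Sigma_j).$$
Since $J\ge t$, we have $\chi_j\le1$. Hence $\det\Omega_{j+1}/\det\Omega_j\ge1+\chi_j\ge e^{\chi_j/2}$, and so
$$\sum_j\chi_j\le2\ln\det\Omega_{J+1}\le2\Gamma(t).$$

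The matrix $I+t\Sigma$ that defines $v_h$ in round $j$ dominates $\Omega_j$. So the average of $v_h$ over the pairs visited at step $h$ in that round is at most $J\chi_j/t$. By the Cauchy–Schwarz inequality, the round averages of $\sqrt{v_h}$ sum to at most $J\sqrt{2\Gamma(t)/t}$.

The first round contributes at most $H$, and $\frac1J\sum_{j\ge2}n^{-1/2}\le2/\sqrt K$. Averaging (11) gives
$$\frac1J\sum_j\mathbb E\,\mathrm{sub}(\pi_j)\le\frac HJ+151H\delta+108H^2\sqrt{\frac{t\mathcal D}K}+18BH\sqrt{\frac{2\Gamma(t)}t}.$$
The second term is below $\epsilon/4$. The first and last terms are at most $\epsilon/4$ by the conditions on $t$ and $J$. The third is at most $\epsilon/4$ once $K\ge CH^4t\mathcal D/\epsilon^2$.

By Lemma 11, $\mathcal D\le CH^2\sigma^2\ell^2t^2/\epsilon^2$ in general, and $\mathcal D\le Cd(\ell+\ln(\sigma t))$ for the linear model. These bounds give the two stated conditions on $K$. ∎

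### B.5 Arbitrary MDPs and the Lower Bound

**Proof of Corollary 4.** We bound the least eigenvalue of $k_0$ by a standard argument (see Nguyen et al., 2021). Let $i$ be the least even integer with $i\ge\ln(2SA)/\kappa$. The matrix with entries $\langle x_z,x_{z'}\rangle^i$ has unit diagonal, and its other entries lie in $[0,1/(2SA)]$. By Gershgorin's theorem it dominates $I/2$. Lemma 10 then gives $k_0\succeq ci^{-5/2}I$.

Every backup has Euclidean norm at most $3H\sqrt{SA}$. So Assumption 1 holds in every MDP with
$$W=CH\sqrt{SA}\,\big(\ln(2SA)/\kappa\big)^{5/4}.$$
Also $\Gamma(t)\le SA\ln(1+t)$. All parameters in Theorem 3 can therefore be chosen polynomial. The running time is polynomial in these parameters and in $A$, $H$ and $p$. ∎

**Proof of Theorem 5.** We hide a good action among many, as Scarlett et al. (2017) do for specific kernels.

Let $\phi$ now be a feature map of $k_0$. Let $\mu$ attain $\Gamma_0(t)$, and put $\Sigma=\mathbb E_\mu\phi\phi^\top$. The function $\varphi(s)=\mathrm{tr}(\Sigma(I+s\Sigma)^{-1})$ is nonincreasing and at most $1$. Its integral over $[0,t]$ is $\Gamma_0(t)\ge\eta t$. Hence $\varphi(s)\ge\eta/2$ at $s=\eta t/2$. Fix this $s$.

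For $z\in\mathcal Z$ define
$$g_z(a)=\phi(a)^\top(I+s\Sigma)^{-1}\phi(z).$$
Then $\|g_z\|_\infty\le\|g_z\|_{k_0}\le1$. Using $\lambda/(1+s\lambda)^2\le1/(4s)$, we have
$$\mathbb E_{z\sim\mu}\,g_z(z)\ge\frac\eta2,\qquad\mathbb E_{z\sim\mu}\,g_z(a)^2\le\frac1{4s}\quad\text{for every }a.\tag{12}$$

In problem $z$, action $a$ gives a Bernoulli reward with mean $1/2+g_z(a)/4$. Its backups have norm at most $\frac52\|\mathbf 1\|_{k_0}+\frac14\le8$, so it belongs to $\mathcal B$. For the ReLU network, $\|\mathbf 1\|_{k_0}\le\sqrt{2\pi}<3$ because $\mathbb E\langle u_1,x_z\rangle_+=1/\sqrt{2\pi}$.

Let $P_z$ be the law of the interaction and of the output action $\hat a$ in problem $z$. Let $P_0$ be this law when all means are $1/2$. One play of $a$ contributes $-\frac12\ln(1-g_z(a)^2/4)\le g_z(a)^2/6$ to $\mathrm{KL}(P_0\|P_z)$. By (12),
$$\mathbb E_{z\sim\mu}\,\mathrm{KL}(P_0\|P_z)\le\frac K{24s}.$$
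Pinsker's inequality, Jensen's inequality and (12) now give
$$\mathbb E_{z\sim\mu}\,\mathbb E_{P_z}\,g_z(\hat a)\le\frac1{2\sqrt s}+2\sqrt{\frac K{48s}}\le\sqrt{\frac Ks}\le\frac\eta4 .$$
The suboptimality of $\hat a$ in problem $z$ is at least $(g_z(z)-g_z(\hat a))/4$. Its average over $z\sim\mu$ is therefore at least $\eta/16$. ∎

**Proof of Corollary 6.** Let $\eta\in(0,1]$ and $t=\lceil32N^*(\eta/16)/\eta^3\rceil$. Then $\Gamma_0(t)<\eta t$, since otherwise Theorem 5 would contradict the definition of $N^*$. For the linear model, $\Gamma=\Gamma_0$.

For the network, Lemma 10 gives $k\preceq(1+q)k_0+k'$ for every integer $q\ge1$. Here $k'$ is positive semidefinite with diagonal entries $\sum_{i>q}i\alpha_i\le C/\sqrt q$. For positive semidefinite $X$ and $Y$,
$$\ln\det\big(I+(1+q)X+Y\big)\le(1+q)\ln\det(I+X)+\mathrm{tr}\,Y .$$
Apply this to the kernel matrices with entries multiplied by $t\sqrt{\mu(z)\mu(z')}$. We obtain $\Gamma(t)\le(1+q)\Gamma_0(t)+Ct/\sqrt q$.

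Taking $q=\lceil\eta^{-2/3}\rceil$, we have $(1+\Gamma(t))/t\le C\eta^{1/3}$ for both models. Set $\sigma=6W\sqrt{H\ell}$ and $\eta=16(\epsilon/HW\ell)^C$ with $C$ large. Then $t$ satisfies the condition of Theorem 3. The least admissible $J$, $K$ and $m$ are polynomial in $t,H,W,\ell$ and $1/\epsilon$. ∎

## Appendix C. Other Training Choices that Fail to Explore

Theorem 3 uses a large scale, fresh initial weights and a finite training time. A two-action example shows that none of these can be dropped.

Take the linear model with one state, $H=1$, $\xi=0$ and one episode per round. For $W\ge6$, let $\phi(1)=(1,0)$ and $\phi(2)=(1/2,\,3/W)$. Action 1 always pays $1/2$. Action 2 pays a Bernoulli reward with mean $3/4$. The backup of $V\in[0,2]$ has weight vector $\big(\frac12+V,\ \frac W6(1+V)\big)$, whose norm is at most $W$. So Assumption 1 holds.

**Proposition 15.** *In this problem:*

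1. *With probability at least $1/4$, the better action is not played in the first $\frac12\exp\big(W^2/(288\sigma^2)\big)$ episodes.*
2. *Suppose the weights are drawn only once, and each round starts from them or from the previous round's weights. Then for every $\sigma$ and $t\ge1$, with probability at least $1/4$ the better action is never played.*
3. *Suppose gradient descent is run to convergence in each round. Then for every $\sigma$, with probability at least $1/16$ the better action is played only once.*

**Proof.** The first action is uniformly distributed. As long as only action 1 has been played, training gives $Q(1)=1/2$ and $Q(2)=1/4+3\sigma b_2/W$, where $b_2$ is the second initial weight.

For the first claim, action 2 is then chosen only if $b_2\ge W/(12\sigma)$. This has probability at most $\exp(-W^2/(288\sigma^2))$ in each round, and a union bound applies.

For the second claim, the event $\{b_1>0,\ b_2<0\}$ has probability $1/4$. On this event, action 1 is chosen in the first round and in every later round.

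For the third claim, with probability $1/8$ the first episode plays action 2 and receives reward $0$. In the second round, $Q(2)=0$ and $Q(1)$ is a nondegenerate centered Gaussian, so action 1 is played with probability $1/2$. The two features are linearly independent. From then on, the converged values are $Q(1)=1/2$ and $Q(2)=0$. ∎
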